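# Pointwise Jump and Variation Inequalities for the Implicit Viscosity Method for Stationary Systems of Nonexpansive Mappings with Application to Optimization Problems

Claude

*Autonomous unpublished manuscript*

We study the implicit viscosity method for a system of nonexpansive mappings indexed by an invertible probability-preserving transformation, in a separable Hilbert or Hadamard space. The viscosity term comes from a 1-strongly convex objective, which may be nonsmooth. The system is assumed to have a stationary solution at which the slope of the objective is integrable; no common fixed point is required. We prove that the viscosity path satisfies the pointwise jump and $r$-variation inequalities ($r>2$) of linear ergodic theory. They hold in weak type $(1,1)$, and in $L^p$ when the slope lies in $L^p$, $1<p<\infty$, with constants depending only on $p$ and $r$. The jump exponent and the range of $r$ are optimal, and the inequalities fail for strongly pseudocontractive viscosity terms without a potential. For cyclic systems of inclusions, we obtain bounds whose constants do not depend on the number of equations.

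## 1. Introduction

Throughout, $H$ denotes a separable real Hilbert space and $(X,d)$ a separable Hadamard space, that is, a complete CAT(0) space. Every nonempty closed convex subset of $H$ is such a space, and the reader may keep $X=H$ in mind. A mapping $W:X\to X$ is *nonexpansive* if $d(Wx,Wy)\le d(x,y)$ for all $x,y$. A mapping $f:H\to H$ is *$\phi$-strongly pseudocontractive* if

$$\langle fx-fy,x-y\rangle\le\|x-y\|^2-\phi(\|x-y\|)\|x-y\|,\quad\forall x,y\in H,\tag{1.1}$$

where $\phi$ is continuous and strictly increasing with $\phi(0)=0$. It is *pseudocontractive* if (1.1) holds with $\phi=0$.

Given maximal monotone operators $M_1,M_2$, mappings $B_1,B_2:H\to H$ and $\rho_1,\rho_2>0$, consider the *system of quasivariational inclusions*

$$0\in x-y+\rho_1(B_1y+M_1x),\qquad 0\in y-x+\rho_2(B_2x+M_2y).\tag{1.2}$$

With $W_i=(I+\rho_iM_i)^{-1}(I-\rho_iB_i)$, it reads $x=W_1y$, $y=W_2x$. The $W_i$ are nonexpansive under the conditions of [1, Lemma 2.10]. Thus (1.2) is the case $m=2$ of the cyclic system

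$$x_i=W_ix_{i-1},\quad i\in\mathbb Z/m\mathbb Z.\tag{1.3}$$

More generally, let $\theta$ be an invertible measure-preserving transformation of a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $W_\omega:X\to X$ be nonexpansive. A *stationary solution* is a measurable $x:\Omega\to X$ such that

$$x(\omega)=W_\omega x(\theta^{-1}\omega)\quad\text{a.e.}\tag{1.4}$$

Problem (1.4) has the following special cases.

(1) If $\Omega$ is a point, it is the fixed point problem for one mapping.

(2) If $\theta$ is the rotation of $\mathbb Z/m\mathbb Z$, it is (1.3).

(3) If $\theta$ is a shift, it describes mappings applied in a stationary random order, whether or not they have a common fixed point.

To select a solution, one minimizes an objective such as

$$g(x)=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).\tag{1.5}$$

Here $A$ is bounded and self-adjoint with $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$, $\mu\ge0$, and $h'=\gamma f$ with $f$ continuous and pseudocontractive. If $0<\gamma<1+\mu\overline\gamma$, then $g$ is strongly convex. For strongly convex functions $g_\omega$ on $X$, the *implicit viscosity path* $(x^\varepsilon)_{\varepsilon>0}$ is defined by

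$$x^\varepsilon(\omega)=\operatorname*{argmin}_{y\in X}\Big\{\varepsilon g_\omega(y)+\tfrac12d\big(y,W_\omega x^\varepsilon(\theta^{-1}\omega)\big)^2\Big\}.\tag{1.6}$$

For $X=H$ and $g_\omega=\frac12\|\cdot-u(\omega)\|^2$, this is Browder's scheme

$$x^\varepsilon(\omega)=\alpha u(\omega)+(1-\alpha)W_\omega x^\varepsilon(\theta^{-1}\omega),\qquad\alpha=\frac{\varepsilon}{1+\varepsilon}.$$

If also $W_\omega=I$, then $x^\varepsilon$ is the Abel ergodic mean of $u$. Even in this linear case there is no uniform rate of convergence. One can instead ask how many times the path moves by a given amount.

*Definition 1.1.* For $\lambda>0$, the *jump count* $N_\lambda(\omega)$ is the supremum of all $n$ for which there are $0<\delta_1<\delta_1'\le\delta_2<\dots\le\delta_n<\delta_n'$ with $d(x^{\delta_i}(\omega),x^{\delta_i'}(\omega))>\lambda$ for every $i$. The *$r$-variation* is

$$V_r(\omega)=\sup_{n,\ 0<\delta_0<\dots<\delta_n}\Big(\sum_{i=1}^nd\big(x^{\delta_{i-1}}(\omega),x^{\delta_i}(\omega)\big)^r\Big)^{1/r}.$$

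Strong convergence of the path for one mapping is due to Browder [2], and Halpern [3] gave an elementary proof. Moudafi [4] and Marino and Xu [5] added viscosity terms and objectives. Sunthrayuth and Kumam [1] used a $\phi$-strongly pseudocontractive viscosity term to find a common solution of (1.2), mixed equilibrium problems and a semigroup fixed point problem. Kohlenbach [6] and Kohlenbach and Pinto [7] obtained uniform rates of metastability for one mapping. Applied in $L^2(\Omega;H)$, such results control mean square distances. They do not bound $N_\lambda(\omega)$, since each $\omega$ may have its jumps at different parameter values.

In the linear theory, pointwise jump and variation inequalities go back to Lépingle [8] and Pisier and Xu [9] for martingales. Bourgain [10] and Jones, Kaufman, Rosenblatt and Wierdl [11] proved them for ergodic averages; see also [12]. The ergodic proofs use Fourier or orthogonality estimates and linear decompositions of the function being averaged, which are unavailable for (1.6).

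Pointwise convergence is known for random linear contractions [13]. It can fail for Cesàro averages of nonlinear operators [14], while Wittmann [15] obtained a positive result for anchored averages. For means in Hadamard spaces, see [16–18]. Hermer, Luke and Sturm [19] proved convergence theorems in distribution for independent random mappings of Euclidean space without a common fixed point. We know of no published pointwise jump or variation inequality for (1.6) with nonlinear $W_\omega$.

In this paper, motivated by [1, 10, 11], we prove that the linear inequalities hold for (1.6) with no loss in the exponents. Suppose that the $g_\omega$ are 1-strongly convex and have slope at most $a(\omega)$ at some stationary solution, where $a\in L^1$; the precise conditions are (H1)–(H3) below. Then, for $1<p<\infty$ and $r>2$,

$$\sup_{\lambda>0}\big\|\lambda N_\lambda^{1/2}\big\|_p\le C_p\|a\|_p,\qquad\|V_r\|_p\le C_{p,r}\|a\|_p,$$

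and both quantities satisfy weak type $(1,1)$ bounds. The proof uses the values of the objective along the path as a substitute for orthogonality. Their Abel means dominate squared distances between points of the path. After a random shift of $\omega$, these means become nonnegative submartingales whose drift does not depend on the reference point.

## 2. Preliminaries

We write $SF=F\circ\theta^{-1}$ and $\mathbb E[F;E]=\int_EF\,d\mathbb P$. The letter $C$ denotes absolute constants, and subscripts indicate dependence on exponents. A function $g:X\to(-\infty,\infty]$ is *1-strongly convex* if along every geodesic $(y_t)_{0\le t\le1}$,

$$g(y_t)\le(1-t)g(y_0)+tg(y_1)-\tfrac12t(1-t)d(y_0,y_1)^2.$$

**Lemma 2.1** (see [22]). *(i) For all $x,x',y,y'\in X$,*

$$d(y,x')^2+d(y',x)^2-d(y,x)^2-d(y',x')^2\le2d(x,x')d(y,y').\tag{2.1}$$

*(ii) Let $g$ be proper, lower semicontinuous and 1-strongly convex, and let $\varepsilon>0$. Then $\varepsilon g+\frac12d(\cdot,y)^2$ has a unique minimizer $x=\operatorname{prox}_{\varepsilon g}y$, and*

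$$2\varepsilon\big(g(x)-g(z)\big)+(1+\varepsilon)d(x,z)^2\le d(y,z)^2-d(y,x)^2,\quad\forall z\in X.\tag{2.2}$$

Inequality (2.2) is the quadratic growth of a $(1+\varepsilon)$-strongly convex function about its minimizer.

**Lemma 2.2.** *Let $g$ be as above, $\varepsilon>0$ and $0\le\delta\le\varepsilon$. Put $x=\operatorname{prox}_{\varepsilon g}y$ and $x'=\operatorname{prox}_{\delta g}y'$. If $\delta=0$, take $x'=y'$ and assume $g(y')<\infty$. Then*

$$(1+\varepsilon+\delta)d(x,x')^2-d(y,y')^2\le2(\varepsilon-\delta)\big(g(x')-g(x)\big).\tag{2.3}$$

*Proof.* Add (2.2) for $x$ with $z=x'$ to (2.2) for $x'$ with $z=x$; the latter is trivial if $\delta=0$. By (2.1), the sum of the right-hand sides is at most $d(x,x')^2+d(y,y')^2$. □

For the scheme (1.6) we assume the following conditions.

(H1) Each $W_\omega$ is nonexpansive, and $\omega\mapsto W_\omega x$ is measurable for each $x$.

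(H2) The function $(\omega,x)\mapsto g_\omega(x)$ is jointly measurable. Each $g_\omega$ is proper, lower semicontinuous and 1-strongly convex.

(H3) There are a stationary solution $\overline x$ and $0\le a\in L^1$ such that, almost everywhere, $g_\omega(\overline x(\omega))<\infty$ and

$$g_\omega(y)\ge g_\omega(\overline x(\omega))-a(\omega)d(y,\overline x(\omega))+\tfrac12d(y,\overline x(\omega))^2,\quad\forall y\in X.\tag{2.4}$$

In $H$, (2.4) holds when $a(\omega)$ is the norm of a subgradient of $g_\omega$ at $\overline x(\omega)$. For $g_\omega=\frac12d(\cdot,u(\omega))^2$, it holds with $a=d(u,\overline x)$. The proximal mappings are measurable in $\omega$ by the measurable projection theorem [23]. We often omit $\omega$ from the notation.

**Lemma 2.3** (see [24]). *The maximal function*

$$a^*(\omega)=\sup_{i\le0\le j}\frac1{j-i+1}\sum_{t=i}^ja(\theta^t\omega)$$

*satisfies $\mathbb P(a^*>s)\le C\|a\|_1/s$ and $\|a^*\|_p\le C_p\|a\|_p$ for $p>1$.*

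After removing an invariant null set, we assume that $a^*<\infty$ and that (H3), including the equation for $\overline x$, holds everywhere.

Call a measurable function $F$ *tempered* if $F(\theta^t\omega)$ grows at most polynomially in $t$ for every $\omega$. For such $F$, define the Abel mean

$$\mathcal A_\varepsilon F=\sum_{i\ge0}\chi^\varepsilon_iS^iF,\qquad\chi_i^\varepsilon=\varepsilon(1+\varepsilon)^{-i-1}.$$

The operator $\mathcal A_\varepsilon$ is positive, commutes with $S$, and satisfies

$$(1+\varepsilon-S)\mathcal A_\varepsilon F=\varepsilon F.\tag{2.5}$$

Put $\hat\varepsilon=\varepsilon/(1+\varepsilon)$. Any $n$ consecutive values of $a$ ending at $\theta^t\omega$ have sum at most $(n+|t|)a^*(\omega)$. Hence $a$ is tempered, and summation by parts gives

$$\mathcal A_\varepsilon a(\theta^t\omega)\le(1+\hat\varepsilon|t|)\,a^*(\omega),\quad t\in\mathbb Z.\tag{2.6}$$

**Lemma 2.4** (see [25]). *If $Y,U\ge0$ and $\mathbb E(Y-s)_+\le\mathbb E[U;Y>s]$ for all $s\ge0$, then $\|Y\|_q\le q\|U\|_q$ for $q\ge1$.*

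*Proof.* For $q=1$, take $s=0$. For $q>1$, we may truncate $Y$, since this preserves the hypothesis. Integration against $q(q-1)s^{q-2}ds$ gives $\mathbb EY^q\le q\mathbb E[UY^{q-1}]$. Apply Hölder's inequality. □

The idea of relating Abel means to conditional expectations goes back to Rota [20] and Neveu [21]. We need the following form of it.

**Lemma 2.5.** *Let $\varepsilon_0>0$, $\varepsilon_k=5^k\varepsilon_0$, $\mathcal A_k=\mathcal A_{\varepsilon_k}$ and $n\ge1$. There are nonnegative integer random variables $t_0,\dots,t_n$ on a probability space $(\Omega',\mathbb P')$ and a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$ on $\Omega\times\Omega'$ with the following properties, where $\xi_k=\theta^{t_k}\omega$.*

*(i) The point $\xi_k$ is $\mathcal F_k$-measurable and has law $\mathbb P$. The variable $t_k$ is independent of $\mathcal F_k$, and $\mathbb P'(t_k\ge i)=(1+\varepsilon_k)^{-i}$ for integers $i\ge0$.*

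*(ii) If $F$ is nonnegative or integrable, then $\mathbb E[F(\omega)\mid\mathcal F_k]=\mathcal A_kF(\xi_k)$.*

*(iii) If $k<n$, $F$ is tempered and $\mathcal A_{k+1}F\ge0$, then $\mathbb E[\mathcal A_{k+1}F(\xi_{k+1})\mid\mathcal F_k]=\mathcal A_kF(\xi_k)$.*

*Proof.* The generating function of $\chi^\varepsilon$ is $\varepsilon/(1+\varepsilon-z)$. It follows that

$$\mathcal A_k=\big(\tfrac15I+\tfrac45\mathcal A_k\big)\mathcal A_{k+1}.$$

Take independent $\zeta_0,\dots,\zeta_n$, where $\zeta_n$ has law $\chi^{\varepsilon_n}$. For $k<n$, let $\zeta_k$ be $0$ with probability $1/5$ and be drawn from $\chi^{\varepsilon_k}$ otherwise. Then $t_k=\zeta_k+\dots+\zeta_n$ has law $\chi^{\varepsilon_k}$.

Set $\mathcal F_k=\sigma(\xi_k,\zeta_0,\dots,\zeta_{k-1})$. These fields increase because $\xi_k=\theta^{\zeta_k}\xi_{k+1}$. Since $\theta$ preserves $\mathbb P$, the point $\xi_k$ has law $\mathbb P$ and is independent of $(\zeta_0,\dots,\zeta_n)$. This proves (i). The identities $\omega=\theta^{-t_k}\xi_k$ and $\xi_{k+1}=\theta^{-\zeta_k}\xi_k$ give (ii) and (iii). □

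## 3. Main Results

We first construct the path and compare its points. Put $x^0=\overline x$ and

$$G^\varepsilon=2\big(g(\overline x)-g(x^\varepsilon)\big),\quad\varepsilon\ge0.$$

When $\Omega$ is a point and $g$ is a squared distance, (3.2) below is essentially the inequality used by Halpern [3].

**Lemma 3.1.** *Assume (H1)–(H3). For each $\varepsilon>0$, (1.6) has a measurable solution, unique up to a null set. The solutions can be chosen so that, for every $\omega$ and all $0\le\delta<\varepsilon$,*

$$d(x^\varepsilon,\overline x)\le\mathcal A_\varepsilon a,\qquad-\varepsilon^{-1}S(\mathcal A_\varepsilon a)^2\le G^\varepsilon\le\min\{a^2,\ 2a\,\mathcal A_\varepsilon a\},\tag{3.1}$$

$$(1+\varepsilon+\delta)D-SD\le(\varepsilon-\delta)(G^\varepsilon-G^\delta),\qquad D:=d(x^\varepsilon,x^\delta)^2.\tag{3.2}$$

*In particular, $D$ and $G^\varepsilon$ are tempered.*

*Proof.* Let $x=\operatorname{prox}_{\varepsilon g}y$ and $s=d(x,\overline x)$. Use (2.2) with $z=\overline x$, then (2.4) and $d(y,x)\ge|d(y,\overline x)-s|$. This gives

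$$-2\varepsilon as+(1+2\varepsilon)s^2\le2s\,d(y,\overline x)-s^2,$$

and hence

$$(1+\varepsilon)d(x,\overline x)\le d(y,\overline x)+\varepsilon a.\tag{3.3}$$

By (2.3), $\operatorname{prox}_{\varepsilon g}$ has Lipschitz constant at most $(1+2\varepsilon)^{-1/2}$. Define $y_0=\overline x$ and $y_{n+1}=\operatorname{prox}_{\varepsilon g}(WSy_n)$. Then $d(y_1,y_0)\le a$ by (3.3), so

$$d(y_{n+1},y_n)\le(1+2\varepsilon)^{-n/2}S^na.$$

Thus $y_n$ converges everywhere to a solution $x^\varepsilon$. The squared distance $D'$ between two measurable solutions satisfies $(1+2\varepsilon)D'\le SD'$. Since $D'$ and $SD'$ have the same law, $D'=0$ a.e.

Induction with (3.3) and (2.5) gives $d(y_n,\overline x)\le\mathcal A_\varepsilon a$, which proves the first bound in (3.1). The upper bounds for $G^\varepsilon$ follow from (2.4). Lemma 2.2 and nonexpansiveness give (3.2), and its case $\delta=0$ gives the lower bound for $G^\varepsilon$. □

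We always use these versions of $x^\varepsilon$.

**Lemma 3.2.** *Assume (H1)–(H3). Let $0\le\delta<\varepsilon$, $0<\eta\le\varepsilon$, $F=G^\varepsilon-G^\delta$ and $D=d(x^\varepsilon,x^\delta)^2$. For every $\omega$ and every integer $t\ge0$,*

$$\frac\eta{\varepsilon-\delta}D(\omega)\le\mathcal A_\eta F(\omega)\le(1+\eta)^t\mathcal A_\eta F(\theta^t\omega)+\frac\eta{\varepsilon-\delta}D(\omega).\tag{3.4}$$

*Proof.* Put $Y=\mathcal A_\eta F-\eta D/(\varepsilon-\delta)$. By (2.5) and (3.2), $(1+\eta-S)Y\ge0$. Applying $\mathcal A_\eta$ gives $Y\ge0$. Iterating the same inequality gives

$$Y(\omega)\le(1+\eta)^tY(\theta^t\omega)\le(1+\eta)^t\mathcal A_\eta F(\theta^t\omega).\qquad\square$$

By the first inequality in (3.4), $\varepsilon\mapsto\mathcal A_\eta G^\varepsilon$ is nondecreasing on $[\eta,\infty)$, and every path $\varepsilon\mapsto x^\varepsilon(\omega)$ is continuous on $(0,\infty)$. Therefore $N_\lambda$ and $V_r$ are measurable.

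**Theorem 3.3.** *Let $X$ be a separable Hadamard space and $\theta$ an invertible measure-preserving transformation of a complete probability space. Assume (H1)–(H3), and let $x^\varepsilon$ be the path (1.6). Then, for all $\lambda,s>0$ and $2<r<\infty$,*

$$\mathbb P\big(\lambda N_\lambda^{1/2}>s\big)\le\frac{C\|a\|_1}s,\qquad\mathbb P(V_r>s)\le\frac{C_r\|a\|_1}s.\tag{3.5}$$

*If $a\in L^p$ with $1<p<\infty$, then*

$$\big\|\lambda N_\lambda^{1/2}\big\|_p\le C_p\|a\|_p,\qquad\|V_r\|_p\le C_{p,r}\|a\|_p.\tag{3.6}$$

*The constants depend only on the indicated exponents.*

*Proof.* Fix $\varepsilon_0>0$ and $n\ge2$, and use the notation of Lemma 2.5. By monotone convergence, it suffices to treat the path on $[\varepsilon_1,\varepsilon_n]$, with constants independent of $\varepsilon_0$ and $n$. We write $\mathbb P$ and $\mathbb E$ on $\Omega\times\Omega'$ as well.

For $k\ge1$ let $x_k=x^{\varepsilon_k}$ and $G_k=G^{\varepsilon_k}$. For $k=0$ let $x_0=\overline x$ and $G_0=0$. Lemma 3.2 shows that

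$$\mathcal A_k(G_j-G_l)\ge0\quad\text{whenever }j\ge k\text{ and }j\ge l.\tag{3.7}$$

Define the nonnegative quantities

$$c_k=\mathcal A_k(G_{k+1}-G_k),\qquad z_k=\mathcal A_k(G_{k+2}-G_k),$$

$$Z_k=z_k(\xi_k),\qquad Z=\sum_{k=0}^nZ_k,\qquad R=Z+(a^*)^2.$$

*Step 1.* First, we prove four estimates that hold for every $\omega$, every $k\ge1$ and every integer $t\ge0$.

For $\varepsilon_k\le\delta_0<\dots<\delta_m\le\varepsilon_{k+1}$, summing the first inequality in (3.4) with $\eta=\varepsilon_k$ gives

$$\sum_{i=1}^md(x^{\delta_{i-1}},x^{\delta_i})^2\le4c_k.\tag{3.8}$$

For $0\le l<k$, (3.4) and (3.7) give

$$\begin{aligned}d(x_k,x_l)^2&\le\mathcal A_k(G_k-G_l)\le\mathcal A_k(G_{k+1}-G_l)\\&\le(1+\varepsilon_k)^t\mathcal A_k(G_{k+1}-G_l)(\theta^t\omega)+\tfrac14d(x_{k+1},x_l)^2.\end{aligned}$$

By (3.8), $d(x_{k+1},x_l)^2\le2d(x_k,x_l)^2+8c_k$. Hence

$$d(x_k,x_l)^2\le2(1+\varepsilon_k)^t\mathcal A_k(G_{k+1}-G_l)(\theta^t\omega)+4c_k.\tag{3.9}$$

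In the same way,

$$c_k\le z_k\le(1+\varepsilon_k)^tz_k(\theta^t\omega)+\tfrac1{24}d(x_{k+2},x_k)^2.$$

Since $d(x_{k+2},x_k)^2\le8c_k+8c_{k+1}$, we obtain

$$b_k:=(2c_k-c_{k+1})_+\le3(1+\varepsilon_k)^tz_k(\theta^t\omega).\tag{3.10}$$

For the fourth estimate, put $s=\hat\varepsilon_kt$. By (3.1), (2.6) and $\hat\varepsilon_{k+1}\le5\hat\varepsilon_k$,

$$G_{k+1}(\theta^{t-i}\omega)\le2a(\theta^{t-i}\omega)(1+5s+5\hat\varepsilon_ki)\,a^*(\omega),\quad i\ge0.$$

The operator $\mathcal A_k^2$ has kernel $(i+1)\hat\varepsilon_k\chi_i^{\varepsilon_k}$. Since $\chi^\varepsilon$ has mean $1/\varepsilon$, (2.6) gives $\mathcal A_k^2a(\theta^t\omega)\le(2+s)a^*(\omega)$. Therefore

$$\mathcal A_kG_{k+1}(\theta^t\omega)\le2\big[(1+5s)(1+s)+5(2+s)\big]a^*(\omega)^2\le22(1+\hat\varepsilon_kt)^2a^*(\omega)^2.\tag{3.11}$$

*Step 2.* Next, we show that

$$\mathbb P(R>s^2)\le\frac{C\|a\|_1}s,\qquad\mathbb ER^{p/2}\le C_p\|a\|_p^p\quad(1<p<\infty).\tag{3.12}$$

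By Lemma 2.3, only $Z$ has to be estimated.

Suppose that $a\in L^p$ with $p\ge2$. Each $G_k$ is then integrable by (3.1). Lemma 2.5(ii), (3.1) and (3.7) give

$$\mathbb E\Big[\sum_{i=k}^nZ_i\,\Big|\,\mathcal F_k\Big]=\mathbb E[G_{n+1}+G_{n+2}-G_k-G_{k+1}\mid\mathcal F_k]\le2\mathbb E[a^2\mid\mathcal F_k].$$

Applying this at the first $k$ with $Z_0+\dots+Z_k>s$, we get $\mathbb E(Z-s)_+\le\mathbb E[2a^2;Z>s]$. Lemma 2.4 yields $\|Z\|_{p/2}\le p\|a\|_p^2$.

Now assume only that $a\in L^1$. Fix $\Lambda>0$ and put

$$E=\{a^*\le\Lambda\},\qquad\varrho(\omega)=\inf\{|t|:\theta^t\omega\in E\},\qquad v_k=(1+\varepsilon_k/2)^{-\varrho}\quad(0\le k\le n).$$

Here $v_k=0$ where $\varrho=\infty$, and we set $v_{n+1}=v_{n+2}=0$. By (2.6) and (3.1), each $|G_j|$ and $\mathcal A_k|G_j|$ is at most a constant times $(1+\varrho)^2$, where the constant may depend on $\Lambda$ and the parameters. Their products with $v_k$ are therefore bounded.

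Let $k\le n$, and let $F$ be a difference of two $G_j$ with $\mathcal A_kF\ge0$. Since $v_k\circ\theta\le(1+\varepsilon_k/2)v_k$, (2.5) gives

$$\varepsilon_k\mathbb E[v_kF]=\mathbb E\big[\big((1+\varepsilon_k)v_k-v_k\circ\theta\big)\mathcal A_kF\big]\ge\frac{\varepsilon_k}2\mathbb E[v_k\mathcal A_kF].$$

In particular, $\mathbb E[v_kz_k]\le2\mathbb E[v_k(G_{k+2}-G_k)]$ and $\mathbb E[v_1G_1]\ge0$. We also have $\mathcal A_k1_E\le(1+\varepsilon_k)^{-\varrho}\le v_k$. Lemma 2.5 and summation by parts now give

$$\mathbb E[Z;E]=\sum_{k=0}^n\mathbb E[z_k\,\mathcal A_k1_E]\le2\,\mathbb E\sum_{k=2}^{n+2}(v_{k-2}-v_k)G_k.\tag{3.13}$$

The coefficients $v_{k-2}-v_k$ are nonnegative and have sum at most $2$. So the last sum in (3.13) is at most $2a^2$ on $E$.

Where $0<\varrho<\infty$, (3.1) and (2.6) give $G_k\le2a\Lambda(1+\hat\varepsilon_k\varrho)$. From $\log(1+\varepsilon/2)\ge\hat\varepsilon/2$ we get $\hat\varepsilon_k\varrho\le50\log(1/v_{k-2})$. Moreover,

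$$\sum_{k=2}^{n+2}(v_{k-2}-v_k)\log\frac1{v_{k-2}}\le2\int_0^1\log\frac1v\,dv=2.$$

So the last sum in (3.13) is at most $204\,a\Lambda$ outside $E$. Since $a\le a^*$, Markov's inequality gives

$$\mathbb P(Z>\Lambda^2)\le\mathbb P(a^*>\Lambda)+\frac4{\Lambda^2}\mathbb E[a^2;a\le\Lambda]+\frac{408}\Lambda\mathbb E[a;a^*>\Lambda].$$

The right-hand side is at most $C\|a\|_1/\Lambda$. For $1<p<2$, its integral against $p\Lambda^{p-1}d\Lambda$ is at most $C_p\mathbb E(a^*)^p$. This proves (3.12).

*Step 3.* Next, we bound the length of a sequence of stopping times, following the pattern of Lépingle's inequality. Put $Q_l^l=0$ and

$$Q_k^l=\mathcal A_k(G_{k+1}-G_l)(\xi_k)\ge0,\quad0\le l<k\le n.$$

By Lemma 2.5(iii) and (3.7),

$$\mathbb E[Q_{k+1}^l\mid\mathcal F_k]=\mathcal A_k(G_{k+2}-G_l)(\xi_k)\le Q_k^l+Z_k,\quad l\le k<n.\tag{3.14}$$

The important point is that $Z_k$ does not depend on $l$. For $\nu>0$, define

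$$\tau_0=0,\qquad\tau_{j+1}=\min\{k\in(\tau_j,n]:Q_k^{\tau_j}>\nu\},\qquad K_\nu=\#\{j\ge1:\tau_j\le n\},$$

with $\min\emptyset=\infty$. We claim that, for $q\ge1$ and $0<\nu\le\Lambda^2$,

$$\big\|\nu K_\nu1_{\{Z\le\Lambda^2\}}\big\|_q\le Cq\,\big\|\min\{R,\Lambda^2\}\big\|_q.\tag{3.15}$$

Let $\sigma$ be the first $k$ with $Z_0+\dots+Z_k>\Lambda^2$, or $n$ if there is none. Put

$$Z'=\sum_{k<\sigma}Z_k\le\min\{R,\Lambda^2\},\qquad K'=\#\{j\ge1:\tau_j\le\sigma\}.$$

Then $K'=K_\nu$ on $\{Z\le\Lambda^2\}$. Apply optional stopping to (3.14) between $\tau_i$ and $\tau_{i+1}\wedge\sigma$, on the event $\{\tau_i<\sigma\}$. This is legitimate because the index set is finite and all terms are nonnegative. We obtain

$$\nu\,\mathbb P(K'\ge i+1)\le\mathbb E\sum_{\tau_i\le k<\tau_{i+1}\wedge\sigma}Z_k.$$

Summation over $i\ge j$ gives $\nu\,\mathbb E(K'-j)_+\le\mathbb E[Z';K'\ge j]$. For real $s\ge0$, take $j=\lfloor s\rfloor+1$ and use $(K'-s)_+\le(K'-j)_++1_{\{K'\ge j\}}$. Then

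$$\nu\,\mathbb E(K'-s)_+\le\mathbb E\big[Z'+\nu1_{\{K_\nu\ge1\}};K'>s\big].$$

By Lemma 2.4,

$$\|\nu K'\|_q\le q\|Z'\|_q+q\nu\,\mathbb P(K_\nu\ge1)^{1/q}.\tag{3.16}$$

Call $k$ *good* if $(1+\varepsilon_k)^{t_k}\le12$, and *bad* otherwise. By Lemma 2.5(i), the event that $k$ is bad depends only on $\Omega'$, is independent of $\mathcal F_k$, and has probability at most $1/12$. If $k\ge1$ is good, then $\hat\varepsilon_kt_k\le\log12<3$, so $Q_k^0\le352(a^*)^2$ by (3.11). Splitting according to the value of $\tau_1$, we find

$$\tfrac{11}{12}\,\mathbb P(K_\nu\ge1)\le\mathbb P\big(352(a^*)^2>\nu\big)\le\nu^{-q}\,\mathbb E\min\{352R,\Lambda^2\}^q.$$

Together with (3.16), this proves (3.15).

*Step 4.* Next, we compare the jumps of the path with these stopping times. Let $0<\lambda_i\le2\Lambda$ and $\beta_i\ge0$ with $\sum_i\beta_i\le1$. Put $\nu_i=\lambda_i^2/1728$ and

$$\Phi=\sum_i\beta_i\lambda_i^2N_{\lambda_i},\qquad Y=\sum_i\beta_i\nu_iK_{\nu_i}.$$

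We show that there is an absolute constant $C_0$ such that, for every $\omega$,

$$\mathbb P'\big(\Phi\le C_0(Y+R)\big)\ge\tfrac12.\tag{3.17}$$

Fix $\omega$ and write $\Gamma=\sum_{k=1}^nc_k$. Let $L_i$ be the jump count of the finite sequence $x_1,\dots,x_n$ at level $\lambda_i/3$.

We separate long and short jumps as in [10–12]. If the parameter interval of a $\lambda_i$-jump contains points $\varepsilon_k$, cut it at the first and last of them. One of the at most three pieces has increment greater than $\lambda_i/3$. That piece either lies in one interval $[\varepsilon_k,\varepsilon_{k+1}]$ or has both endpoints among the $\varepsilon_k$. By (3.8),

$$N_{\lambda_i}\le L_i+36\Gamma/\lambda_i^2.\tag{3.18}$$

Choose $L_i$ pairs $k<k'$ that realize the count $L_i$; this choice depends only on $\omega$. Let $\Delta_i$ be the number of these pairs with a bad endpoint. Its $\mathbb P'$-expectation is at most $L_i/6$.

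Use the stopping times belonging to $\nu_i$. At most $K_{\nu_i}$ pairs have some $\tau_j$ in $(k,k']$. Consider any other pair with two good endpoints. It satisfies $\tau_j\le k<k'<\tau_{j+1}$ for some $j$, so one endpoint $e$ has $d(x_e,x_{\tau_j})>\lambda_i/6$. Then $\tau_j<e<\tau_{j+1}$, whence $Q_e^{\tau_j}\le\nu_i$. Estimate (3.9) with $t=t_e$ gives

$$\lambda_i^2/36<24\nu_i+4c_e,\quad\text{that is,}\quad c_e>\lambda_i^2/288.$$

An index is an endpoint of at most two pairs. Consequently,

$$L_i\le\Delta_i+K_{\nu_i}+576\Gamma/\lambda_i^2.\tag{3.19}$$

By Markov's inequality, the two bounds

$$\sum_i\beta_i\lambda_i^2\Delta_i\le\frac12\sum_i\beta_i\lambda_i^2L_i,\qquad\sum_{\substack{1\le k\le n\\k\text{ bad}}}b_k\le\frac12\sum_{k=1}^nb_k$$

hold together with $\mathbb P'$-probability at least $1-\frac13-\frac16=\frac12$. All these sums are finite, since $L_i\le n$.

On this event, (3.10) gives $\sum_{k=1}^nb_k\le72Z$. Also $c_{n+1}\le22(a^*)^2$ by (3.7) and (3.11). Hence

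$$\Gamma\le\sum_{k=1}^n(2c_k-c_{k+1})+c_{n+1}\le72R.$$

On the same event, (3.19) gives $\sum_i\beta_i\lambda_i^2L_i\le3456\,Y+1152\,\Gamma$. Now (3.17) follows from (3.18).

By Fubini's theorem and (3.17),

$$\mathbb P(\Phi>2C_0\Lambda^2)\le2\mathbb P(R>\Lambda^2)+2\mathbb P(Y>\Lambda^2,\ Z\le\Lambda^2).$$

Minkowski's inequality and (3.15) therefore yield

$$\mathbb P(\Phi>2C_0\Lambda^2)\le C_q\,\mathbb E\min\{R/\Lambda^2,1\}^q,\quad q\ge1.\tag{3.20}$$

*Step 5.* Finally, we derive (3.5) and (3.6). On $\{a^*\le\Lambda\}$ the path has diameter at most $2\Lambda$, by (3.1) and (2.6). On this set, $N_\lambda=0$ for $\lambda>2\Lambda$. Sorting increments by size, with $\lambda_i=2^{-i}\Lambda$, we also have there

$$V_r^r\le\sum_{i\ge0}(2\lambda_i)^rN_{\lambda_i}=2^r\Lambda^{r-2}\sum_{i\ge0}2^{-i(r-2)}\lambda_i^2N_{\lambda_i}.$$

Apply (3.20) either with a single $\lambda$, or with $\beta_i$ proportional to $2^{-i(r-2)}$. Since $(a^*)^2\le R$, both $U=\lambda N_\lambda^{1/2}$ and $U=V_r$ satisfy

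$$\mathbb P(U>C'\Lambda)\le C_q\,\mathbb E\min\{R/\Lambda^2,1\}^q,\quad\forall\Lambda>0.\tag{3.21}$$

Here $C'$ is absolute in the first case and depends only on $r$ in the second.

By (3.12),

$$\mathbb E\min\{R,\Lambda^2\}=\int_0^\Lambda2s\,\mathbb P(R>s^2)\,ds\le C\Lambda\|a\|_1.$$

So (3.21) with $q=1$ gives (3.5). For $1<p<\infty$, take $q=p$ and integrate (3.21) against $p\Lambda^{p-1}d\Lambda$. This gives $\mathbb EU^p\le C_p(C')^p\,\mathbb ER^{p/2}$, and (3.12) proves (3.6). □

Ergodicity of $\theta$ was not used. Since a path of finite $r$-variation is Cauchy, the theorem also gives a limit, which we now identify.

**Corollary 3.4.** *Assume (H1)–(H3). As $\varepsilon\downarrow0$, $x^\varepsilon$ converges a.e. to a stationary solution $x^*$. If $a\in L^2$, then $x^*$ is the unique minimizer of $\mathcal J(y)=\mathbb E[g(y)-g(\overline x)]$ over the stationary solutions $y$.*

*Proof.* The limit exists because $V_3<\infty$ a.e. Put $D_\varepsilon=d(x^\varepsilon,\overline x)^2$ and $D_*=d(x^*,\overline x)^2$. By (2.2) and (3.1),

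$$d(WSx^\varepsilon,x^\varepsilon)^2\le SD_\varepsilon-D_\varepsilon+\varepsilon a^2.$$

Hence $d(WSx^*,x^*)^2\le SD_*-D_*$. The functions $SD_*\ge D_*$ have the same law, so they are equal a.e. Thus $x^*$ is stationary.

Now let $a\in L^2$. By (2.4), $g(y)-g(\overline x)\ge\frac14d(y,\overline x)^2-a^2$. So $\mathcal J$ is well defined, and $d(y,\overline x)\in L^2$ whenever $\mathcal J(y)<\infty$. For such a stationary $y$, integrate (2.3) with $\delta=0$ to get

$$\mathcal J(x^\varepsilon)+\tfrac12\mathbb E\,d(x^\varepsilon,y)^2\le\mathcal J(y).$$

By lower semicontinuity and Fatou's lemma, this inequality also holds with $x^*$ in place of $x^\varepsilon$. □

We now apply Theorem 3.3 to the finite system (1.3) and the objective (1.5).

**Theorem 3.5.** *Let $W_1,\dots,W_m:H\to H$ be nonexpansive, and suppose that (1.3) has a solution $(\overline x_i)$. Let $A,\mu,f,h$ be as in (1.5), with $\gamma>0$ and $\kappa=1+\mu\overline\gamma-\gamma>0$. For $u_1,\dots,u_m\in H$, let $g_i$ be (1.5) with $u=u_i$, and put $a_i=\|\nabla g_i(\overline x_i)\|/\kappa$. Then, for every $\alpha>0$, the system*

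$$x_i=W_ix_{i-1}+\alpha\big(u_i+\gamma f(x_i)-(I+\mu A)x_i\big),\quad i\in\mathbb Z/m\mathbb Z,\tag{3.22}$$

*has a unique solution. As $\alpha\downarrow0$, it converges strongly to the unique minimizer of $\sum_ig_i(y_i)$ over the solutions $(y_i)$ of (1.3). For $1<p<\infty$, $2<r<\infty$, $\lambda>0$ and $n\ge1$, the component paths $\alpha\mapsto x_i$ satisfy*

$$\sum_{i=1}^mV_r(i)^p\le C_{p,r}\sum_{i=1}^ma_i^p,\qquad\#\{i:N_\lambda(i)\ge n\}\le\frac C{\lambda\sqrt n}\sum_{i=1}^ma_i.$$

*The constants do not depend on $m$, on $H$, or on the mappings.*

*Proof.* The gradient $\nabla g_i=I+\mu A-\gamma f-u_i$ is $\kappa$-strongly monotone. Hence $g_i/\kappa$ is 1-strongly convex and satisfies (2.4) with $a_i$. System (3.22) is (1.6) for these functions, with $\varepsilon=\kappa\alpha$ and $\theta i=i+1$ on $\mathbb Z/m\mathbb Z$. Apply Lemma 3.1, Theorem 3.3 and Corollary 3.4. □

Each $W_i$ may be a mapping arising from (1.2), a nonexpansive resolvent of a mixed equilibrium problem, an average $\frac1t\int_0^tT(s)\,ds$ of a nonexpansive semigroup, or a composition of these. For $m=1$ and $\mu=0$, (3.22) is the scheme of [1] with its operator held fixed, up to a change of parameter. For $\mu>0$, it differs in that $A$ is evaluated at the new point.

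The last two examples show that the exponents cannot be improved and that the potential cannot be dropped.

*Example 3.6.* Let $\Omega=(\mathbb R/\mathbb Z)^n$, and let $\theta$ be translation by $(M^{-2},M^{-4},\dots,M^{-2n})$. Take $X=\mathbb R$, $W_\omega=I$, $\overline x=0$ and

$$g_\omega(y)=\tfrac12(y-u(\omega))^2,\qquad u(\omega)=n^{-1/2}\sum_{j=1}^n\cos2\pi\omega_j.$$

Then $a=|u|$, and $\|a\|_p\le C_p$ by Hoeffding's inequality. The operator $\mathcal A_\varepsilon$ multiplies $e^{2\pi i\omega_j}$ by $\varepsilon/(\varepsilon+1-e^{-2\pi iM^{-2j}})$. So for $\varepsilon=M^{1-2k}$, $1\le k\le n+1$, the function $x^\varepsilon=\mathcal A_\varepsilon u$ tends uniformly, as $M\to\infty$, to

$$n^{-1/2}\sum_{j\ge k}\cos2\pi\omega_j.$$

For bounded, centered, independent and identically distributed variables of variance $\sigma^2$, the squared 2-variation of the first $n$ partial sums is almost surely asymptotic to $2\sigma^2n\log\log n$ [26]. Taking $M$ large for each $n$, we see that the variation bounds in (3.5) and (3.6) fail for $r=2$. Moreover, for $\lambda=1/(2\sqrt n)$ we have $N_\lambda\ge n/2$ with probability tending to one. Hence the exponent $1/2$ of $N_\lambda$ cannot be increased.

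*Example 3.7.* Let $\Omega$ be a point, let $W$ be the projection of $\mathbb R^2$ onto the first axis, and let $\overline x=0$. For $1\le j\le n$, put $y_j=(s_j,4^{-j})$, where $s_j$ alternates between $1$ and $2$. Define

$$F(y_j)=(0,-4^j),\qquad F(0)=(-4,0).$$

For $i\ne j$,

$$\langle Fy_i-Fy_j,y_i-y_j\rangle\ge\tfrac94>\|y_i-y_j\|^2,\qquad\langle Fy_j-F(0),y_j\rangle=4s_j-1>\|y_j\|^2.$$

So $F-I$ is strictly monotone on this finite set, and a small positive multiple of it is firmly nonexpansive there. By Kirszbraun's theorem, $F$ extends to a Lipschitz, 1-strongly monotone mapping of $\mathbb R^2$. Then $f=I-F$ satisfies (1.1) with $\phi(t)=t$.

The unique solution of $x+\varepsilon F(x)=Wx$ at $\varepsilon=16^{-j}$ is $y_j$. Hence $N_{1/2}\ge n-1$, although $\|F(\overline x)\|=4$ for every $n$. Theorem 3.3 therefore does not extend to $\phi$-strongly pseudocontractive viscosity terms without a potential, even in the plane.

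## References

[1] P. Sunthrayuth and P. Kumam, "An iterative method for solving a system of mixed equilibrium problems, system of quasivariational inclusions, and fixed point problems of nonexpansive semigroups with application to optimization problems," *Abstract and Applied Analysis*, vol. 2012, Article ID 979870, 2012.

[2] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[3] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[4] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[5] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

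[6] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Advances in Mathematics*, vol. 226, pp. 2764–2795, 2011.

[7] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981.

[8] D. Lépingle, "La variation d'ordre $p$ des semi-martingales," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 36, pp. 295–316, 1976.

[9] G. Pisier and Q. Xu, "The strong $p$-variation of martingales and orthogonal series," *Probability Theory and Related Fields*, vol. 77, pp. 497–514, 1988.

[10] J. Bourgain, "Pointwise ergodic theorems for arithmetic sets," *Publications Mathématiques de l'IHÉS*, vol. 69, pp. 5–45, 1989.

[11] R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl, "Oscillation in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 18, pp. 889–935, 1998.

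[12] R. L. Jones, A. Seeger, and J. Wright, "Strong variational and jump inequalities in harmonic analysis," *Transactions of the American Mathematical Society*, vol. 360, pp. 6711–6742, 2008.

[13] A. Beck and J. T. Schwartz, "A vector-valued random ergodic theorem," *Proceedings of the American Mathematical Society*, vol. 8, pp. 1049–1059, 1957.

[14] U. Krengel, "An example concerning the nonlinear pointwise ergodic theorem," *Israel Journal of Mathematics*, vol. 58, pp. 193–197, 1987.

[15] R. Wittmann, "Hopf's ergodic theorem for nonlinear operators," *Mathematische Annalen*, vol. 289, pp. 239–253, 1991.

[16] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemporary Mathematics*, vol. 338, pp. 357–390, 2003.

[17] T. Austin, "A CAT(0)-valued pointwise ergodic theorem," arXiv:0905.0515.

[18] J. Antezana, E. Ghiglioni, and D. Stojanoff, "Ergodic theorem in Hadamard spaces in terms of inductive means," arXiv:1808.02060.

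[19] N. Hermer, D. R. Luke, and A. Sturm, "Nonexpansive Markov operators and random function iterations for stochastic fixed point problems," arXiv:2205.15897.

[20] G.-C. Rota, "Une théorie unifiée des martingales et des moyennes ergodiques," *Comptes Rendus de l'Académie des Sciences, Paris*, vol. 252, pp. 2064–2066, 1961.

[21] J. Neveu, "Relations entre la théorie des martingales et la théorie ergodique," *Annales de l'Institut Fourier*, vol. 15, pp. 31–42, 1965.

[22] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[23] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Springer, Berlin, 1977.

[24] U. Krengel, *Ergodic Theorems*, De Gruyter, Berlin, 1985.

[25] A. M. Garsia, "On a convex function inequality for martingales," *Annals of Probability*, vol. 1, pp. 171–174, 1973.

[26] A. Lewko and M. Lewko, "An exact asymptotic for the square variation of partial sum processes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 51, pp. 1597–1619, 2015.
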